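\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\be}{b^{\mathtt{E}}}
\newcommand{\bi}{b^{\mathtt{I}}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{re}{Remark}[section]
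\numberwithin{equation}{section}

\title{Empirical approximation to invariant measures of\\
Langevin dynamics with Coulomb and Newton forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Langevin particle in $\R^3$ that interacts with its own past, delayed by one time unit, through a force with an inverse-square singularity and no cutoff. We prove that every stable invariant measure of the associated McKean--Vlasov dynamics is the limit of the empirical measure with positive probability. This probability tends to one with the length of a suitable warm-up period. For the repulsive Coulomb force the result holds at every coupling strength, and the Wasserstein error is exactly $t^{-1/4+o(1)}$. Metastable states of a self-gravitating gas and non-gradient forces are also covered. The main tool is a density estimate that requires only a bound on the time integral of the force along the path.
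\end{abstract}

\section{Introduction}
We consider the mean-field Langevin dynamics on $\R^3\times\R^3$,
\begin{equation}\label{mv}
\left\{\begin{aligned}
\d X_t&=V_t\,\d t,\\
\d V_t&=\Big(\be(X_t)+\int_{\R^3}\bi(X_t,y)\,\Lcal(X_t)(\d y)-\gamma V_t\Big)\d t+\sqrt{2\gamma}\,\d B_t,
\end{aligned}\right.
\end{equation}
where $B$ is a Brownian motion, $\gamma>0$, $\be$ is a confining force, and the interaction $\bi(x,y)$ may blow up like $|x-y|^{-2}$. The basic example is
\begin{equation}\label{coulomb}
\bi(x,y)=\chi\,\frac{x-y}{|x-y|^3}.
\end{equation}
This is the Coulomb force of plasma physics if $\chi>0$ and Newton's gravitational force if $\chi<0$. The law of $(X_t,V_t)$ then solves the Vlasov--Poisson--Fokker--Planck system.

An invariant measure of a McKean--Vlasov equation can be computed from a single path, by replacing the law in the coefficients with the occupation measure of that path. This was suggested in \cite{ABRS}, justified under a monotonicity condition by Du, Jiang and Li \cite{DJL}, and developed in \cite{ABCK,CD1,CP,DRSW}. The resulting processes are self-interacting diffusions (cf.~\cite{BLR,BR,KK}). The closest result to ours is due to Cao and Du \cite{CD2}. They treat \eqref{mv} with a weak Lipschitz interaction, and in dimension three they bound the mean Wasserstein error by $Ct^{-\varepsilon}$ for $\varepsilon<1/6$. In all these works the interaction is regular. Singular forces have been studied for the $N$-particle approximation, with a cutoff (cf.~\cite{LP}) and recently without one for repulsive Langevin particles (cf.~\cite{FW,UPC}). Those results give no information on a path that interacts with its past, and we know of no convergence result for self-interacting dynamics with the force \eqref{coulomb}.

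Our purpose is to prove such a result. Some delay is unavoidable: along a $C^1$ path $Z$ with velocity $W_t\neq0$, the force $\bi(Z_t,Z_s)$ in \eqref{coulomb} behaves like $\chi W_t|W_t|^{-3}(t-s)^{-2}$ as $s\uparrow t$, which is not integrable. We therefore use a delayed empirical measure, as was done for regular coefficients in \cite{DJL}, and study
\begin{equation}\label{si}
\left\{\begin{aligned}
\d Z_t&=W_t\,\d t,\\
\d W_t&=\big(\be(Z_t)+F_t(Z_t)-\gamma W_t\big)\,\d t+\sqrt{2\gamma}\,\d B_t,
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{field}
F_t(x)=F^0(x)\quad(t\le T),\qquad
F_t(x)=\frac1t\int_0^{t-1}\bi(x,Z_s)\,\d s\quad(t>T).
\end{equation}
The integer $T\ge1$ is the length of a warm-up period and $F^0$ is an initial guess for the field. The choice $T=1$, $F^0=0$ means no warm-up. Any other positive delay reduces to this one by scaling. We write $\xi_t=(Z_t,W_t)$ and approximate invariant measures of \eqref{mv} by
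\[\Ecal_t:=\frac1t\int_0^t\delta_{\xi_s}\,\d s .\]

The delay does not regularize the force. The field $F_t$ is singular along the past trajectory, which becomes dense, so infinitely many close encounters have to be controlled. We do this through the \emph{impulse} $\int_t^{t+1}|F_s(Z_s)|\,\d s$. Theorem~\ref{density} shows that a bound on the impulse alone gives the particle a conditional density in every $L^p$, $p<\infty$, however large the field is. This density bound shows that $F_t$ is close in $L^q$, $q<2$, to a bounded field, which in turn makes a large impulse so unlikely that the probabilities are summable over all times. We can then compare \eqref{si} with the Markovian equation
\begin{equation}\label{frozen}
\d Y_t=\dot Y_t\,\d t,\qquad
\d \dot Y_t=\big(\be(Y_t)+G(Y_t)-\gamma \dot Y_t\big)\,\d t+\sqrt{2\gamma}\,\d B_t
\end{equation}
for a bounded field $G$.

Several ingredients have known origins. The limiting differential equation and the scheme for proving convergence to an attractor come from \cite{Ben,BLR}. Estimating time integrals of a singular force along trajectories is classical for Vlasov equations (cf.~\cite{HJ,Pf}). The proof of Theorem~\ref{density} is related to the short-time approximation of \cite{FP} and to the Girsanov controls of \cite{GW}. The Wasserstein bound uses dyadic partitions as in \cite{FG}; for rates in the Markovian case see \cite{SWWZ,Wang}.

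Section~\ref{results} contains the main results, which are proved in Section~\ref{proofs}. The density estimate is proved in Section~\ref{densityproof}, and Section~\ref{examples} treats attractive and non-gradient examples.

We use the following notation. The $L^p$ norm is $\|\cdot\|_p$, and
\[[f]_p:=\sup_{z\in\R^6}\|f\|_{L^p(B(z,1))}\]
is its uniformly local version. Functions of $x$ or $v$ alone are regarded as functions of $z=(x,v)$; in particular $[f]_p\le C\|f\|_{L^p(\R^3)}$ for such functions. We write $\nu(f)=\int f\,\d\nu$ and $\|\nu\|_{\TV}=\sup_{|f|\le1}\nu(f)$, and $\Wcal_1$ is the Euclidean $1$-Wasserstein distance. The \emph{position density} of a measure on $\R^6$ is the density of its $x$-marginal.

\section{Main results}\label{results}
The following assumption is in force throughout the paper.

\begin{assum}\label{A}
\emph{(i)} $\bi$ is locally Lipschitz on $\{x\neq y\}$, and $|\bi(x,y)|\le\Lambda(1+|x-y|^{-2})$ for some $\Lambda<\infty$.

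\emph{(ii)} $\be$ is Lipschitz. There are a function $\Vcal\in C^2(\R^6)$ with bounded Hessian and constants $c,C>0$ such that $\Vcal\ge 1+c|z|^2$ and
\[v\cdot\nabla_x\Vcal+(\be(x)-\gamma v)\cdot\nabla_v\Vcal\le-c\Vcal+C .\]

\emph{(iii)} $F^0$ is bounded and Lipschitz. The initial value $\xi_0$ is independent of $B$ and has a bounded density and moments of all orders.
\end{assum}

Condition (ii) holds for the external forces of \cite{CD2}, with the quadratic form used in Section 4.1 there. It also holds for every $\gamma>0$ if
\begin{equation}\label{U}
\be=-\nabla U,\quad U\in C^2,\quad \|\nabla^2U\|_\infty<\infty,\quad x\cdot\nabla U(x)\ge c|x|^2-C ,
\end{equation}
with $\Vcal=U+|v|^2/2+\varepsilon x\cdot v+C$ and $\varepsilon$ small.

For $t\ge1$ let $d_t:=\min_{s\le t-1}|Z_t-Z_s|$. Solving \eqref{si} path by path on successive unit intervals gives a unique solution up to the first time $\zeta\in[T,\infty]$ at which $d_t$ approaches zero. We introduce the event that the solution is global and has bounded impulses:
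\[\Bcal:=\Big\{\zeta=\infty,\ \sup_{t\ge0}\int_t^{t+1}|F_s(Z_s)|\,\d s<\infty\Big\}.\]

Our first theorem concerns the Coulomb force. It has no smallness condition on $\chi$, no restriction on $\gamma$, and no convexity assumption on $U$. Put $g(x):=1/|x|$.

\begin{theo}\label{thmC}
Suppose \eqref{coulomb} and \eqref{U} hold with $\chi>0$. Let
\[\mu^*(\d x\,\d v)=m^*(x)\,(2\pi)^{-3/2}e^{-|v|^2/2}\,\d x\,\d v,\]
where $m^*$ is the unique probability density with $m^*\propto\exp(-U-\chi\, g*m^*)$. Then $\PP(\Bcal)>0$ for every $T\ge1$, and
\[\PP(\Bcal)\ge1-CT^{-1/1000}\]
with $C$ independent of $T$. Almost surely on $\Bcal$,
\[\lim_{t\to\infty}\frac{\log\Wcal_1(\Ecal_t,\mu^*)}{\log t}=-\frac14 .\]
For every bounded Borel $f$ and every $\varepsilon>0$, we also have $\Ecal_t(f)-\mu^*(f)=O(t^{-1/2+\varepsilon})$ almost surely on $\Bcal$.
\end{theo}

For general forces there may be several invariant measures, and we need a notion of stability. Let $\Xcal:=L^1(\R^3)\cap L^4(\R^3)$, and let $\Xcal_+$ consist of the nonnegative $m\in\Xcal$ with $\int m\le1$. The field $\Kcal m(x):=\int\bi(x,y)m(y)\,\d y$ satisfies
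\begin{equation}\label{K}
\|\Kcal m\|_\infty\le C\Lambda\|m\|_{\Xcal},\qquad [\Kcal m]_{4/3}\le C\Lambda\|m\|_1 ,
\end{equation}
because $|x|^{-2}\in L^{4/3}_{\rm loc}$. For a bounded Borel field $G$, let $\Pi(G)$ be the invariant measure of \eqref{frozen} (see Lemma~\ref{markov}). Let $\Gamma(m)$ be the position density of $\Pi(\Kcal m)$. If $m^*=\Gamma(m^*)$, then $\mu^*=\Pi(\Kcal m^*)$ is invariant for \eqref{mv}. We denote by $\Psi_\tau$ the local flow on $\Xcal_+$ of
\begin{equation}\label{ode}
\frac{\d m}{\d\tau}=\Gamma(m)-m .
\end{equation}
For $\lambda>0$ we call $\mu^*$ \emph{$\lambda$-stable} if $m^*$ has a neighbourhood $\Ucal$ in $\Xcal_+$ such that, for some $C_0$,
\begin{equation}\label{stable}
\|\Psi_\tau m\|_{\Xcal}\le C_0,\qquad
\|\Psi_\tau m-m^*\|_1\le C_0e^{-\lambda\tau}\|m-m^*\|_1
\qquad(m\in\Ucal,\ \tau\ge0).
\end{equation}
We call $F^0$ \emph{admissible} if the solution of \eqref{ode} that starts from the position density $m^0$ of $\Pi(F^0)$ enters $\Ucal$.

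\begin{theo}\label{thmG}
Let $\mu^*$ be $\lambda$-stable, and put $\Ccal:=\Bcal\cap\{\Ecal_t\to\mu^*\text{ weakly}\}$.

\emph{(a)} $\PP(\Ccal)>0$ for every $T\ge1$ and every $F^0$.

\emph{(b)} If $F^0$ is admissible, then $\PP(\Ccal)\ge1-CT^{-1/1000}$ with $C$ independent of $T$.

\emph{(c)} Let $\varepsilon>0$ and let $f$ be bounded and Borel. Almost surely on $\Ccal$, for all large $t$,
\begin{equation}\label{rates}
\begin{gathered}
t^{-1/4-\varepsilon}\le\Wcal_1(\Ecal_t,\mu^*)\le t^{-\min\{\lambda,1/4\}+\varepsilon},\\
|\Ecal_t(f)-\mu^*(f)|\le t^{-\min\{\lambda,1/2\}+\varepsilon}.
\end{gathered}
\end{equation}
\end{theo}

\begin{re}
By \emph{(a)}, we have $\PP(\Ccal)<1$ whenever there are two stable invariant measures. In Theorem~\ref{thmC} we expect $\PP(\Bcal)=1$, but we do not prove it. Failure is observable, however. The proof provides a constant $M$ such that, with probability at least $1-CT^{-1/1000}$, the solution is global and its impulse never reaches $M$. Take $T$ large and restart the simulation independently whenever this fails. After a geometric number of restarts, the last run converges almost surely at the rates of Theorem~\ref{thmC}.
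\end{re}

\section{Proofs of Theorems \ref{thmC} and \ref{thmG}}\label{proofs}
\subsection{Preliminaries}
Fix $M>\|F^0\|_\infty$ and define
\[\sigma=\sigma_M:=\zeta\wedge\inf\Big\{t<\zeta:\int_{(t-1)^+}^t|F_s(Z_s)|\,\d s\ge M\Big\},
\qquad J_n:=[n,n+1]\cap[0,\sigma).\]
Then $\sigma\ge T$ and $\Bcal=\bigcup_M\{\sigma_M=\infty\}$. If $\sigma<\infty$, the path $\xi$ extends continuously to $\sigma$, and $d_\sigma=0$ when $\sigma=\zeta$. Constants may depend on $M$, on the data in Assumption~\ref{A} and on the exponents involved, but never on $T$. We let $(\Fcal_t)$ be the filtration generated by $\xi_0$ and $B$, and take $\Fcal_t$ trivial for $t<0$.

The following estimate is the basis of the argument. It is proved in Section~\ref{densityproof}.

\begin{theo}\label{density}
For every $p>1$ there is $C$ such that, for all $s\ge0$, $0<\tau\le1$ and Borel $f\ge0$,
\[\E\big[f(\xi_{s+\tau})\one_{\{s+\tau<\sigma\}}\,\big|\,\Fcal_s\big]\le C\tau^{-12/p}[f]_p .\]
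The function $f$ may be random if it is $\Fcal_s$-measurable.
\end{theo}

We also need two standard lemmas.

\begin{lemma}\label{moments}
Let $0<\beta<1/2$. There are random variables $H_n\ge1+\sup_{t\in J_n}|\xi_t|$, with $\sup_n\E H_n^k<\infty$ for all $k$, that have the following property. For each $u\in(0,1]$, the set $J_n$ splits into at most $C(H_n/u)^{1/\beta}$ intervals on each of which $\xi$ oscillates by at most $u/2$.
\end{lemma}
\begin{proof}
On $\{n<\sigma\}$, let $\xi'$ solve \eqref{frozen} with $G=0$ from $\xi_n$ at time $n$, with the same noise. Gronwall's inequality gives $|\xi-\xi'|\le CM$ on $J_n$. By It\^o's formula, $\E[\Vcal^k(\xi'_{n+1})|\Fcal_n]\le e^{-c}\Vcal^k(\xi_n)+C$. Moreover $\Vcal^k(z+w)\le e^{c/2}\Vcal^k(z)+C$ for $|w|\le CM$. Hence $\E[\Vcal^k(\xi_n)\one_{\{n<\sigma\}}]$ is bounded in $n$, and so are the moments of $\sup_{J_n}|\xi|$. Let $H_n$ be $1+\sup_{J_n}|\xi|$ plus the $\beta$-H\"older seminorm of $B$ on $[n,n+1]$. For $s<t$ in $J_n$,
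\[|\xi_t-\xi_s|\le CH_n(t-s)^\beta+\int_s^t|F_r(Z_r)|\,\d r ,\]
and the integral over all of $J_n$ is at most $M$. This gives the partition.
\end{proof}

If a probability measure $\nu$ on $\R^6$ has a bounded density and all moments, then H\"older's inequality on unit cubes gives
\begin{equation}\label{cubes}
\nu(\Vcal f)\le C[f]_p\qquad(p>1,\ f\ge0).
\end{equation}

\begin{lemma}\label{markov}
Let $\|G\|_\infty,\|G'\|_\infty\le R$. The semigroup $P^G_t$ of \eqref{frozen} has a unique invariant probability measure $\Pi(G)$. Its density and each of its moments are bounded uniformly in such $G$, and
\begin{gather}
\|\delta_zP_t^G-\Pi(G)\|_{\TV}\le Ce^{-ct}\Vcal(z),\label{harris}\\
\|\Pi(G)-\Pi(G')\|_{\TV}\le C\int\Vcal\,|G-G'|\,\d\Pi(G)\le C[G-G']_{4/3}.\label{lip}
\end{gather}
The constants depend only on $R$, $\be$ and $\gamma$.
\end{lemma}
\begin{proof}
Put $\mathcal G_a(t,z):=t^{-6}\exp(-a|x|^2/t^3-a|v|^2/t)$. By \cite[Theorem 1.1 and Remark 1.2]{CMPZ}, equation \eqref{frozen} is weakly well posed, and for $0<t\le1$ its transition density satisfies
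\begin{equation}\label{gauss}
\begin{gathered}
C^{-1}\mathcal G_C(t,z'-\theta_tz)\le p_t(z,z')\le C\mathcal G_c(t,z'-\theta_tz),\\
|\nabla_vp_t(z,z')|\le Ct^{-1/2}\mathcal G_c(t,z'-\theta_tz).
\end{gathered}
\end{equation}
Here $\theta_t$ is the flow of a mollified drift, so $|\theta_tz|\le C(1+|z|)$. The lower bound is a minorization of $P_1^G$ on every bounded set. It\^o's formula gives $P_1^G\Vcal^k\le e^{-c}\Vcal^k+C$. These are the two hypotheses of Harris' theorem, whose constants depend only on those in the hypotheses \cite{HM}. We obtain $\Pi(G)$, its moments and \eqref{harris}. The upper bound in \eqref{gauss} bounds its density.

For $|\varphi|\le\Vcal$, Duhamel's formula and the gradient bound give
\[|P_1^G\varphi-P_1^{G'}\varphi|\le C\int_0^1s^{-1/2}P^G_{1-s}\big(\Vcal|G-G'|\big)\,\d s .\]
This is first obtained for smooth coefficients, and extends to the present ones by mollification and Girsanov's theorem. Given $|f|\le1$, take $\varphi=\sum_{n\ge0}(P_n^{G'}f-\Pi(G')(f))$. Then $|\varphi|\le C\Vcal$ and
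\[\Pi(G)(f)-\Pi(G')(f)=\Pi(G)\big(P_1^G\varphi-P_1^{G'}\varphi\big).\]
Together with \eqref{cubes}, this proves \eqref{lip}.
\end{proof}

By \eqref{K}, \eqref{cubes} and \eqref{lip}, on every bounded subset of $\Xcal$ we have
\begin{equation}\label{Gamma}
\begin{gathered}
\|\Gamma(m)\|_p\le C_p\qquad(1\le p<\infty),\\
\|\Gamma(m)-\Gamma(m')\|_1\le\|\Pi(\Kcal m)-\Pi(\Kcal m')\|_{\TV}\le C\Lambda\|m-m'\|_1 .
\end{gathered}
\end{equation}
Closed balls of $\Xcal$ are complete for $\|\cdot\|_1$. Picard iteration therefore defines $\Psi_\tau m$ for as long as it stays bounded in $\Xcal$. We shall also use the interpolation inequality
\begin{equation}\label{interp}
\|m\|_4\le\|m\|_1^{1/7}\|m\|_8^{6/7}.
\end{equation}

For $t\le1$, the law of $\xi_t$ has a bounded density by Liouville's theorem, so \eqref{cubes} applies to it. With Theorem~\ref{density} this gives
\begin{equation}\label{one}
\E\big[f(\xi_t)\one_{\{t<\sigma\}}\,\big|\,\Fcal_{t-1}\big]\le C[f]_p\qquad(t\ge0,\ p>1).
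\end{equation}
Let $\ell_n:=\lceil\log^2(n+3)\rceil$. For $t\in[n,n+1)$ define the random measure
\[\pi_t(A):=\PP\big(\xi_t\in A,\ t<\sigma\,\big|\,\Fcal_{n-\ell_n}\big),\]
and let $\rho_t$ be its position density. We set
\[m_t:=\frac1t\int_0^t\rho_s\,\d s,\qquad G_t:=\Kcal m_t,\qquad e_t:=\|\pi_t-\Pi(G_t)\|_{\TV}.\]
Thus $m_t\in\Xcal_+$ is an $\Fcal_{t-1}$-measurable substitute for the occupation measure. By \eqref{one} and duality, we have the deterministic bounds
\begin{equation}\label{apriori}
\|\rho_t\|_8+\|m_t\|_8+\|G_t\|_\infty\le C,\qquad \|m_t-m_s\|_{\Xcal}\le C\,\frac{t-s}{s}\quad(0<s<t).
\end{equation}

Finally, let $A_n$ be $\Fcal_{n+1}$-measurable random vectors in a Hilbert space, and let $1<q\le2$. Then
\begin{equation}\label{mart}
\E\max_{k\le2N}\Big|\sum_{n<k}\big(A_n-\E[A_n|\Fcal_{n-\ell_n}]\big)\Big|^q\le C\log^2(2N)\sum_{n<2N}\E|A_n|^q .
\end{equation}
Indeed, the terms in each residue class modulo $\ell_{2N}+1$ are martingale differences, and Burkholder's inequality applies to each class.

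\subsection{Estimates for the self-generated field}
A point charge creates a field that is locally in $L^q$ only for $q<3/2$. We first show that a piece of trajectory does better.

\begin{lemma}\label{segment}
Let $\eta_n(x):=\int_{J_n}|x-Z_s|^{-2}\one_{\{|x-Z_s|\le1\}}\,\d s$. Then $\sup_n\E\|\eta_n\|_q^q<\infty$ for $1<q<2$.
\end{lemma}
\begin{proof}
Let $S(r)$ be the area of $\{(s,s')\in J_n^2:|Z_s-Z_{s'}|\le r\}$. We claim that, for every $\varepsilon>0$,
\begin{equation}\label{selfint}
\E S(r)\le Cr^{1-\varepsilon}\qquad(0<r\le2).
\end{equation}
Consider an interval of the partition in Lemma~\ref{moments} on which $|W|\ge u$ somewhere. Throughout this interval, one component of $Z$ increases with speed at least $u/2$, so the path spends time at most $4r/u$ in any ball of radius $r$. Hence the time in $J_n$ spent in such a ball with speed at least $u$ is at most $CrH_n^{1/\beta}u^{-1-1/\beta}$.

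Let $\mathcal T(u)$ be the time in $J_n$ with $|W|<2u$ if $u<1$, and let $\mathcal T(1):=1$. By \eqref{one} and H\"older's inequality, $\E[H_n^{1/\beta}\mathcal T(u)]\le Cu^{3-\varepsilon/2}$. We may assume $r\le1/4$. By symmetry it suffices to count pairs with $|W_s|\le|W_{s'}|$, and we sort them by the size of $|W_s|$. Summing over dyadic $u\in[r,1]$, we get
\[\E S(r)\le2\,\E \mathcal T(r)+Cr\sum_u u^{2-1/\beta-\varepsilon/2}.\]
Taking $\beta$ close to $1/2$ proves \eqref{selfint}.

Let $\omega_r(x)$ be the time in $J_n$ with $|Z_s-x|\le r$. Then $\int\omega_r\le Cr^3$ and $\int\omega_r^2\le Cr^3S(2r)$. By interpolation,
\[\E\int(r^{-2}\omega_r)^q\,\d x\le Cr^{2-q-\varepsilon(q-1)}.\]
The exponent is positive for small $\varepsilon$. Since $\eta_n\le4\sum_r r^{-2}\omega_r$, with the sum over dyadic $r\le1$, Minkowski's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{collision}
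For $N\ge1$ and $0<b<1/2$,
\[\PP\big(d_t\le b\text{ for some }1\le t\le N\wedge\sigma\big)\le CN^2b^{1/2}.\]
\end{lemma}
\begin{proof}
By Lemma~\ref{moments}, we have $|W|\le b^{-1/10}$ on $[0,N\wedge\sigma]$ outside an event of probability $CNb$. In that case $d_t\le b$ implies $|Z_{t'}-Z_{s'}|\le3b^{9/10}$ for some $s',t'\in b\mathbb Z\cap[0,N]$ with $s'+1/2\le t'<\sigma$. For each of these $CN^2b^{-2}$ pairs, Theorem~\ref{density} with $\tau=1/2$ and $p=27/25$ bounds the probability by $Cb^{5/2}$.
\end{proof}

The next proposition collects what we need on a time interval $[N,2N]$.

\begin{prop}\label{block}
Let $0<\alpha\le10^{-3}$. For every integer $N\ge T$ there is an event $\Omega_N$ with $\PP(\Omega_N^c)\le CN^{-\alpha}$ on which

\emph{(i)} $d_t>0$ for all $t\in[N,2N]$ with $t\le\sigma$;

\emph{(ii)} $\int_{J_n}|F_t-G_t|(Z_t)\,\d t\le3$ for all integers $N\le n<2N$;

\emph{(iii)} $\int_N^{2N}e_t\one_{\{t<\sigma\}}\,\d t\le N^{1/2+5\alpha}$.

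\noindent Moreover, for $N\le n<2N$,
\begin{equation}\label{energy}
\E\Big[1\wedge\int_{J_n}|F_t-G_t|^2(Z_t)\,\d t\Big]\le CN^{-1+6\alpha}.
\end{equation}
\end{prop}
\begin{proof}
We may assume that $N$ is large.

\emph{Step 1: fluctuations of the field.} For $N<t\le2N$ put
\[\Delta_t(x):=\frac1t\int_0^{t-1}\bi(x,Z_s)\one_{\{s<\sigma\}}\,\d s-G_t(x),\qquad
D_t(x):=\big(|\Delta_t(x)|\wedge N^{13}\big)\one_{\{|x|\le N^\alpha\}},\]
with $\Delta_t=0$ on the null set where the integral diverges. These functions are $\Fcal_{t-1}$-measurable. Let $A_n(x):=\int_{J_n}\bi(x,Z_s)\,\d s$, so that $|A_n|\le\Lambda(2+\eta_n)$. With $k=\lfloor t-1\rfloor$,
\[\Big|t\Delta_t-\sum_{n<k}\big(A_n-\E[A_n|\Fcal_{n-\ell_n}]\big)\Big|\le C(1+\eta_k).\]
We apply \eqref{mart} for each $x$, bound $\max_k(1+\eta_k)^q$ by the sum over $k$, and integrate using Lemma~\ref{segment}. This gives
\[\E\sup_{N<t\le2N}\int_{|x|\le N^\alpha}|\Delta_t|^q\,\d x\le CN^{1-q+3\alpha}\log^2(2N).\]
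Since $D_t^2\le N^{13(2-q)}|\Delta_t|^q$, the choice $q=2-\alpha/14$ yields
\begin{equation}\label{L2}
\E\sup_{N<t\le2N}\|D_t\|_2^2\le CN^{-1+5\alpha}.
\end{equation}

By Lemmas~\ref{moments} and~\ref{collision}, outside an event of probability $C/N$ we have $d_t>N^{-6}$ and $|Z_t|\le N^\alpha$ for all $t\in[N,2N]$ with $t\le\sigma$. Then (i) holds and $|F_t(Z_t)|\le\Lambda(1+N^{12})$ for $t>N$, so
\begin{equation}\label{agree}
|F_t-G_t|(Z_t)=D_t(Z_t)\qquad(N<t\le2N,\ t<\sigma).
\end{equation}
By \eqref{one} and \eqref{L2}, for $p$ close enough to $1$,
\[\E\big[D_t(Z_t)^2\one_{\{t<\sigma\}}\big]\le C\,\E\|D_t^2\|_p\le C\big(N^{26(p-1)}\E\|D_t\|_2^2\big)^{1/p}\le CN^{-1+6\alpha}.\]
This proves \eqref{energy}.

\emph{Step 2: impulses.} The bound \eqref{energy} is slightly too weak to be summed over $n$, so we treat large and moderate forces separately. Put
\[a:=N^{-1+6\alpha},\qquad R:=N^{1/20},\qquad p:=1.01,\qquad \hat D_t:=D_t\one_{\{\|D_t\|_2^2\le a\}}.\]
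By \eqref{L2}, we have $\hat D_t=D_t$ for all $t$ outside an event of probability $CN^{-\alpha}$. Let $\Theta$ be the measure of the set $I:=\{t\in J_n:\hat D_t(Z_t)>1\}$. Then
\[\int_{J_n}\hat D_t(Z_t)\,\d t\le1+R\Theta+\int_{J_n}\big(\hat D_t\one_{\{\hat D_t>R\}}\big)(Z_t)\,\d t .\]
By \eqref{one}, the last integral has mean at most $C(aR^{p-2})^{1/p}\le CN^{-1.03}$.

If $\Theta>1/R$, the set of $(t,t')\in I^2$ with $t'-t\ge1/(4R)$ has area at least $\Theta^2/2-\Theta/(4R)\ge1/(4R^2)$. The sets $\{\hat D_t>1\}$ have volume at most $a$. For fixed $t,t'$ with $t'-t\ge1/(4R)$, we apply Theorem~\ref{density} with $\tau=1/(4R)$ at time $t'$, and then \eqref{one} at time $t$. This gives $\PP(t,t'\in I)\le CR^{12}a^{2/p}$, and hence
\[\PP(\Theta>1/R)\le CR^{14}a^{2/p}\le CN^{-1.03}.\]
Summing over $n$ and using \eqref{agree}, we see that (ii) fails with probability at most $CN^{-\alpha}$.

\emph{Step 3: relaxation.} Let $t\in[n,n+1)\subset[N,2N]$ and $k:=n-\ell_n$. The times $t$ for which $k<N$ contribute at most $C\log^2N$ to the integral in (iii), so assume $k\ge N$. We work conditionally on $\Fcal_k$, on the event $\{k<\sigma\}$. Put
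\[Q_s:=1\wedge\int_k^{s\wedge\sigma}|F_u-G_k|^2(Z_u)\,\d u,\qquad \varrho:=\sigma\wedge\inf\{s\ge k:Q_s=1\}.\]
By \eqref{apriori} and \eqref{energy}, $\E[Q_t\one_{\{k<\sigma\}}]\le CN^{-1+7\alpha}$.

Let $\xi'$ coincide with $\xi$ until $\varrho$ and solve \eqref{frozen} with $G=G_k$ afterwards. By Girsanov's theorem, the relative entropy of the conditional law of $\xi'_t$ with respect to $\delta_{\xi_k}P^{G_k}_{t-k}$ is at most $\E[Q_t|\Fcal_k]/(4\gamma)$. Also $\xi'_t=\xi_t$ and $t<\sigma$, unless $\sigma\le t$ or $Q_t=1$. Pinsker's inequality, together with \eqref{harris}, \eqref{Gamma} and \eqref{apriori}, now gives
\[e_t\le2\,\PP(\sigma\le t|\Fcal_k)+C\,\E[Q_t|\Fcal_k]^{1/2}+Ce^{-c\ell_n}\Vcal(\xi_k)+C\ell_n/N .\]
The set of $t\in[N,2N]$ with $k<\sigma\le t$ has measure at most $C\log^2N$. We multiply by $\one_{\{k<\sigma\}}$, take expectations and integrate in $t$. The integral in (iii) thus has mean at most $CN^{1/2+4\alpha}$, and Markov's inequality concludes the proof.
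\end{proof}

\subsection{Convergence to a stable invariant measure}
Here we prove Theorem~\ref{thmG}. Fix $\alpha$ as in Proposition~\ref{block} and put $\vartheta:=1/2-5\alpha$. We call $s\ge T$ a \emph{good time} if $\Omega_N$ occurs for all $N=2^jT$, $j\ge0$, with $2N>s$. Then $T$ is good with probability at least $1-CT^{-\alpha}$. By the Borel--Cantelli lemma, almost surely all large times are good.

We have $t\,\partial_tm_t=\rho_t-m_t$ and $\|\rho_t-\Gamma(m_t)\|_1\le e_t$. If $s\le\sigma$ is good, then $\int_s^\sigma e_t\,\d t/t\le Cs^{-\vartheta}$. Gronwall's inequality in the variable $\log t$ and \eqref{Gamma} therefore give
\begin{equation}\label{shadow}
\|m_t-\Psi_{\log(t/s)}m\|_1\le C_L\big(\|m_s-m\|_1+s^{-\vartheta}\big)\qquad(s\le t\le e^Ls\wedge\sigma),
\end{equation}
where $C_L$ depends on $L$ and on a bound for $\sup_{\tau\le L}\|\Psi_\tau m\|_{\Xcal}$.

\begin{lemma}\label{local}
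Let $0<\kappa<\min\{\lambda,\vartheta\}$. There are $\delta,C>0$ such that the following holds. If $s\le\sigma$ is good and $y:=\|m_s-m^*\|_1+s^{-\vartheta}\le\delta$, then
\[\|m_t-m^*\|_1\le Cy\,(s/t)^\kappa\qquad(s\le t\le\sigma).\]
If \eqref{stable} holds on every bounded subset of $\Xcal_+$, the condition $y\le\delta$ can be dropped.
\end{lemma}
\begin{proof}
Choose $L$ with $C_0e^{-\lambda L}\le e^{-\kappa L}/2$. Put $t_j:=se^{jL}$ and $y_j:=e^{j\kappa L}\|m_{t_j}-m^*\|_1$. If $m_{t_j}\in\Ucal$ and $t_{j+1}\le\sigma$, then \eqref{stable} and \eqref{shadow} with $m=m_{t_j}$ give
\[y_{j+1}\le y_j/2+Cs^{-\vartheta}.\]
Thus $y_j\le Cy$ for as long as the recursion applies. For small $\delta$ this bound implies $m_{t_j}\in\Ucal$, by \eqref{interp} and \eqref{apriori}, so the recursion continues up to $\sigma$. Times between the $t_j$ are covered by \eqref{shadow}. For the last assertion, take for $\Ucal$ a bounded set that contains all $m_t$, as \eqref{apriori} allows.
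\end{proof}

\begin{lemma}\label{empirical}
The bounds \eqref{rates} hold for large $t$, almost surely on $\{\sigma=\infty,\ \|m_t-m^*\|_1\to0\}$.
\end{lemma}
\begin{proof}
Put $\bar\pi_t:=t^{-1}\int_0^t\pi_s\,\d s$. By Lemma~\ref{local}, Proposition~\ref{block}(iii) and \eqref{Gamma},
\begin{equation}\label{tv}
\|\bar\pi_t-\mu^*\|_{\TV}\le\frac1t\int_0^t\big(e_s+C\|m_s-m^*\|_1\big)\,\d s=O(t^{-\kappa}).
\end{equation}
Since $\alpha$ is arbitrary, this holds for every $\kappa<\min\{\lambda,1/2\}$. For bounded $f$, we use \eqref{mart} with $q=2$ and the Borel--Cantelli lemma along $N=2^j$ to get
\begin{equation}\label{lln}
\Ecal_t(f)-\bar\pi_t(f)=O(t^{-1/2+\alpha})\quad\text{almost surely on }\{\sigma=\infty\}.
\end{equation}
This proves the second line of \eqref{rates}.

\emph{Upper bound for $\Wcal_1$.} Let $N\le t\le2N$ and $K:=\lceil N^\alpha\rceil$. For dyadic $r\in[N^{-1/4},1]$, divide the box $[-K,K)^6$ into cubes $Q$ of side $r$, and put $\Sigma_r(\nu):=\sum_Q|\nu(Q)|$. By Lemma~\ref{moments}, almost surely the box contains the support of $\Ecal_t$ for large $N$. The first moment of $\mu^*$ outside the box is $O(1/N)$. Approximating a Lipschitz function by step functions on the successive partitions, we obtain
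\begin{equation}\label{dyadic}
\Wcal_1(\Ecal_t,\mu^*)\le CN^{-1/4}+CK\|\bar\pi_t-\mu^*\|_{\TV}+CK\sum_r r\,\Sigma_r(\Ecal_t-\bar\pi_t).
\end{equation}

Let $A_n$ be the vector of times that $\xi$ spends in the cubes of side $r$ during $J_n$. Then $|A_n|^2$ is at most the area of $\{(s,s')\in J_n^2:|W_s-W_{s'}|\le2r\}$. By \eqref{apriori} and \eqref{energy}, there is $C_1$ such that
\[E_n:=\Big\{\int_{J_n}|F_s(Z_s)|^2\,\d s\le C_1\Big\}\quad\text{satisfies}\quad\PP(E_n^c)\le C(1+n)^{-1+6\alpha}.\]
Switch off the force at $\sigma$, or when this integral reaches $C_1$. The resulting process has a Girsanov density, with all moments bounded, with respect to \eqref{frozen} with $G=0$. By \eqref{gauss} and H\"older's inequality, for $s<s'$ in $[n,n+1]$,
\[\PP\big(E_n,\ s'<\sigma,\ |W_s-W_{s'}|\le2r\big)\le C\min\big\{1,r/\sqrt{s'-s}\big\}^{5/2}.\]
The integral of the right side over $s,s'$ is at most $Cr^2$. Hence $\sum_{n<2N}\E|A_n|^2\le C(Nr^2+N^{6\alpha})\le CNr^2$. There are $(2K/r)^6$ cubes, so \eqref{mart} and the Cauchy--Schwarz inequality give
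\[\E\Big[\one_{\{\sigma=\infty\}}\sup_{N\le t\le2N}\Sigma_r(\Ecal_t-\bar\pi_t)\Big]\le CK^3N^{-1/2}r^{-2}\log(2N).\]
By the Borel--Cantelli lemma along $N=2^j$, the last term of \eqref{dyadic} is almost surely $O(N^{-1/4+5\alpha})$. Together with \eqref{tv}, this is the upper bound.

\emph{Lower bound for $\Wcal_1$.} By Lemma~\ref{moments}, almost surely for large $t$, the support of $\Ecal_t$ is covered by $t^{1+\alpha}r^{-1/\beta}$ balls of radius $r$, for every $r\le1$. Since $\mu^*$ has a bounded density, the $r$-neighbourhood of this support has $\mu^*$-measure at most $Ct^{1+\alpha}r^{6-1/\beta}$. Take $r=2t^{-1/4-\varepsilon}$, with $\alpha$ small and $\beta$ close to $1/2$. This measure then tends to zero, so $\Wcal_1(\Ecal_t,\mu^*)\ge r/2$ for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmG}]
(c) Fix $M$ and work on $\Ccal\cap\{\sigma_M=\infty\}$. Applying \eqref{lln} to a countable family of test functions shows that $m_t\to m^*$ weakly as measures. With \eqref{apriori}, this gives $\Kcal m_t\to\Kcal m^*$ pointwise and boundedly. Hence $\Gamma(m_t)\to m^*$ in $L^1$ by \eqref{lip}, and
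\[\|m_t-m^*\|_1\le\frac1t\int_0^t\big(e_s+\|\Gamma(m_s)-m^*\|_1\big)\,\d s\to0 .\]
Lemma~\ref{empirical} applies, and we take the union over integers $M$.

(b) Take $\alpha=10^{-3}$ and
\[M:=8+\max\Big\{\|F^0\|_\infty,\ \|\Kcal m^*\|_\infty,\ \sup_{\tau\ge0}\|\Kcal\Psi_\tau m^0\|_\infty\Big\},\]
which is finite because $F^0$ is admissible. On $[0,T]$ the process solves \eqref{frozen} with $G=F^0$. By \eqref{harris} and $\sum_ne^{-c\ell_n}<\infty$, we have $\E\|m_T-m^0\|_1\le C/T$. Therefore the event
\[\Omega^*:=\{T\text{ is good},\ \|m_T-m^0\|_1\le T^{-1/2}\}\]
has probability at least $1-CT^{-\alpha}$.

Let $\delta'>0$, and choose $L$ with $\|\Psi_Lm^0-m^*\|_1\le\delta'$. On $\Omega^*$, for $T$ large, \eqref{shadow} shows that $m_t$ is within $\delta'$ of $\Psi_{\log(t/T)}m^0$ in $L^1$ for $T\le t\le e^LT\wedge\sigma$. If $\delta'$ is small, Lemma~\ref{local} then keeps $m_t$ within $C\delta'$ of $m^*$ up to $\sigma$. Choosing $\delta'$ small enough and using \eqref{K}, \eqref{interp} and the $L^8$ bounds, we conclude that
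\[\|G_t\|_\infty\le M-7\qquad(T\le t\le\sigma).\]
By Proposition~\ref{block}(ii), every impulse over a unit window before $\sigma$ is then at most $(M-7)+6<M$. By Proposition~\ref{block}(i), the case $\sigma=\zeta<\infty$ is impossible too. Thus $\sigma=\infty$, and $m_t\to m^*$ by Lemma~\ref{local}. By Lemma~\ref{empirical}, $\Omega^*\subset\Ccal$ up to a null set. Small values of $T$ are absorbed in the constant.

(a) Let $F^1$ be a mollification of $\Kcal m^*$. By \eqref{lip} and \eqref{interp}, it is admissible if the mollification is fine enough. By (b), there is $T_1>T$ such that the solution $\xi^1$ with parameters $(T_1,F^1)$ satisfies $\PP(\Ccal)>0$. Letting $b\to0$ in Lemma~\ref{collision} shows that its distance $d_t$ is almost surely positive on $[1,T_1]$. So there is $b>0$ with $\PP(\Ccal,\ \varrho>T_1)>0$, where $\varrho:=\inf\{t\ge T:d_t\le b\}$.

Evaluate the field \eqref{field} with parameters $(T,F^0)$ along $\xi^1$. The resulting force differs from the one that drives $\xi^1$ by a bounded process on $[0,\varrho\wedge T_1]$, and the two forces agree after $T_1$. Girsanov's theorem removes this bounded difference by an equivalent change of measure. On $\{\varrho>T_1\}$, the process $\xi^1$ is then the solution with parameters $(T,F^0)$ driven by the new Brownian motion. This proves (a).
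\end{proof}

\subsection{Convergence for the Coulomb force}
In this section \eqref{coulomb} and \eqref{U} hold, with $\chi$ of either sign. For $m\in\Xcal$, the potential $g*m$ is bounded and Lipschitz, and $\Kcal m=-\chi\nabla g*m$. Hence $\Pi(\Kcal m)$ is the Gibbs measure, and
\begin{equation}\label{gibbs}
\Gamma(m)=\frac{e^{-U-\chi g*m}}{\int e^{-U-\chi g*m}}.
\end{equation}
We use the energy norm $|h|_g^2:=\int h\,(g*h)=(4\pi)^{-1}\|\nabla g*h\|_2^2$. By Sobolev's inequality, $\|g*h\|_6\le C|h|_g$ and $|h|_g\le C\|h\|_{6/5}$.

\begin{lemma}\label{gradient}
Let $m^*=\Gamma(m^*)$.

\emph{(a)} If $\chi>0$, then \eqref{stable} holds on every bounded subset of $\Xcal_+$, for every $\lambda\in(0,1)$.

\emph{(b)} Let $\chi<0$. Suppose that, for some $\lambda_0\in(0,1)$,
\begin{equation}\label{second}
|\chi|\,|h|_g^2\le(1-\lambda_0)\int\frac{h^2}{m^*}\qquad\text{whenever }\int h=0 .
\end{equation}
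Then $\mu^*$ is $\lambda$-stable for every $\lambda\in(0,\lambda_0)$.
\end{lemma}
\begin{proof}
Put $w:=m-m^*$ and $h:=\Psi_\tau m-m^*-e^{-\tau}w$. Then $h(0)=0$ and
\begin{equation}\label{heq}
\partial_\tau h=-h+\Gamma(m^*+h+e^{-\tau}w)-m^*.
\end{equation}
Note that $e^{-U}$ has Gaussian decay and that $[g]_2<\infty$. As long as $\|g*w\|_\infty$ and $\|g*h\|_\infty$ are bounded by a constant, \eqref{gibbs} therefore gives
\begin{equation}\label{two}
\begin{aligned}
\|\Gamma(m^*+h+e^{-\tau}w)-\Gamma(m^*+h)\|_{L^1\cap L^2}&\le Ce^{-\tau}[g*w]_2\le Ce^{-\tau}\|w\|_1,\\
\|\Gamma(m^*+h)-m^*\|_{L^1\cap L^2}&\le C[g*h]_2\le C|h|_g .
\end{aligned}
\end{equation}
Differentiating \eqref{gibbs} also gives
\begin{equation}\label{var}
\int(g*h)\big(\Gamma(m^*+h)-m^*\big)=-\chi\int_0^1\Var_{\Gamma(m^*+uh)}(g*h)\,\d u .
\end{equation}
Suppose that the right side is at most $(1-\lambda)|h|_g^2$ on some time interval starting at $0$. On that interval,
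\[\tfrac12\partial_\tau|h|_g^2\le-\lambda|h|_g^2+Ce^{-\tau}\|w\|_1|h|_g ,\]
so $|h|_g\le Ce^{-\lambda\tau}\|w\|_1$. Inserting this in \eqref{heq} and \eqref{two}, we get
\begin{equation}\label{hbound}
\|h\|_1+\|g*h\|_\infty\le C\|h\|_{L^1\cap L^2}\le Ce^{-\lambda\tau}\|w\|_1 .
\end{equation}

In case (a), Jensen's inequality and the boundedness of $g*e^{-U}$ bound the denominator in \eqref{gibbs} from below, uniformly on $\Xcal_+$. Thus $\Gamma(m)\le C_2e^{-U}$ on $\Xcal_+$, and orbits from a bounded set stay bounded in $\Xcal$. The right side of \eqref{var} is nonpositive, so \eqref{hbound} holds for all $\tau$.

In case (b), duality and \eqref{second} give
\[\Var_{m^*}(g*h)=\sup\Big\{\Big(\int h'\,(g*h)\Big)^2:\int h'=0,\ \int\frac{h'^2}{m^*}\le1\Big\}\le\frac{1-\lambda_0}{|\chi|}\,|h|_g^2 .\]
The variances in \eqref{var} exceed this one by a factor of at most $\exp(2|\chi|\,\|g*h\|_\infty)$. Hence \eqref{hbound} holds for as long as $\|g*h\|_\infty$ stays below a small constant. If $\|w\|_{\Xcal}$ is small, \eqref{hbound} shows that this constant is never reached. The potentials then stay bounded, so the orbit is bounded in $\Xcal$ by \eqref{gibbs}.
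\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}]
The probability densities $m\le C_2e^{-U}$ form a convex, weakly compact subset of $L^2$. The map $\Gamma$ sends this set into itself and is weakly continuous on it, so it has a fixed point $m^*$ by the Schauder--Tychonoff theorem. Any probability density that solves the equation in the theorem belongs to this set. By Lemma~\ref{gradient}(a), $m^*$ is unique, $\mu^*$ is $\lambda$-stable for all $\lambda<1$, and every $F^0$ is admissible. The bounds on $\PP(\Bcal)$ follow from Theorem~\ref{thmG}(a) and (b).

For every $M$, the last assertion of Lemma~\ref{local} shows that $m_t\to m^*$ almost surely on $\{\sigma_M=\infty\}$. Lemma~\ref{empirical} with $\lambda=1/2$ then gives the rates almost surely on $\Bcal$.
\end{proof}

\section{Proof of Theorem \ref{density}}\label{densityproof}
The proof has two parts. The particle has a density at any time at which the backward maximal function of the force is bounded, and a bound on the impulse guarantees that most times are of this kind. Liouville's theorem then carries the density from such a time to the prescribed one.

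\subsection{Density at a regular time}
\begin{prop}\label{regular}
Let $h>0$, and let $a$ be a progressively measurable $\R^3$-valued process with $\int_0^h|a_u|\,\d u<\infty$. Put
\[\Upsilon:=\Big(\int_0^h(h-u)\big(\sqrt{2\gamma}\,\d B_u+a_u\,\d u\big),\ \int_0^h\big(\sqrt{2\gamma}\,\d B_u+a_u\,\d u\big)\Big).\]
Let $E$ be the event that $\int_{h-r}^h|a_u|\,\d u\le r/\sqrt h$ for all $0<r\le h$. Then, for $p>1$ and Borel $f\ge0$,
\[\E[f(\Upsilon)\one_E]\le C(p,\gamma)\,h^{-6/p}\|f\|_p .\]
\end{prop}
\begin{proof}
The two components of $\Upsilon$ scale like $h^{3/2}$ and $h^{1/2}$, so we may take $h=1$. We shall replace $a$ by a bounded adapted drift that has the same effect at time $1$.

Let $I_k:=[1-2^{-k},1-2^{-k-1})$ for $k\ge0$, and put $\tilde a=0$ on $I_0$. If $\int_{I_k}|a|\le2^{-k}$, let $\tilde a$ on $I_{k+1}$ be the affine function determined by
\[\int_{I_{k+1}}\tilde a_u\,\d u=\int_{I_k}a_u\,\d u,\qquad
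\int_{I_{k+1}}(1-u)\tilde a_u\,\d u=\int_{I_k}(1-u)a_u\,\d u .\]
Otherwise put $\tilde a=0$ on $I_{k+1}$. The process $\tilde a$ is adapted, since its values on $I_{k+1}$ are known at the left endpoint. In the variable $y=2^k(1-u)$, it is an affine function on $(1/4,1/2]$ whose integrals against $1$ and $y$ are bounded by $1$. Hence $|\tilde a|$ is bounded by an absolute constant.

Define $\tilde\Upsilon$ as $\Upsilon$, with $\tilde a$ in place of $a$. On $E$ the first alternative holds for all $k$, so $\Upsilon=\tilde\Upsilon$. By Girsanov's theorem, $\tilde\Upsilon$ has a fixed nondegenerate Gaussian law under a measure $\tilde\PP$, and each moment of $\d\PP/\d\tilde\PP$ is bounded in terms of $\gamma$. H\"older's inequality gives $\E f(\tilde\Upsilon)\le C\|f\|_p$.
\end{proof}

\subsection{Transport of the density}
We condition on $\Fcal_s$, assume $s<\sigma$, and shift time so that $s=0$. Because of the delay, the fields $F_t$, $0\le t\le1$, are now deterministic.

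Let $\bar\xi=(\bar Z,\bar W)$ solve \eqref{si} from $\xi_0$ without noise and with $F=0$. Before $\sigma$,
\[\d(W_t-\bar W_t)=a_t\,\d t+\sqrt{2\gamma}\,\d B_t,\qquad
a_t:=F_t(Z_t)+\be(Z_t)-\be(\bar Z_t)-\gamma(W_t-\bar W_t).\]
Put $a=0$ from time $\sigma$ on. Let $B^*:=\sup_{t\le1}|B_t|$, and for an integer $k\ge1$ let $E_k:=\{\tau<\sigma,\ B^*\le k\}$. The impulse is at most $M$. By Gronwall's inequality, there is $R=Ck\ge1$, independent of $\xi_0$, such that
\begin{equation}\label{R}
|\xi_\tau-\bar\xi_\tau|\le R\quad\text{and}\quad\int_0^\tau|a_t|\,\d t\le R\qquad\text{on }E_k .
\end{equation}

Put $L:=4R/\tau$ and $h:=L^{-2}\le\tau/2$. For $t\in[\tau/2,\tau]$ consider the event
\[\mathcal R_t:=\Big\{t<\sigma,\ \int_{t-r}^t|a_u|\,\d u\le Lr\text{ for all }0<r\le h\Big\}\in\Fcal_t .\]
On $E_k$, the one-sided Hardy--Littlewood maximal inequality shows that $\mathcal R_t$ fails on a set of times of measure at most $R/L=\tau/4$. Therefore
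\begin{equation}\label{average}
\one_{E_k}\le\frac4\tau\int_{\tau/2}^\tau\one_{\mathcal R_t}\one_{\{\tau<\zeta\}}\,\d t .
\end{equation}
On $\mathcal R_t$, the state $\xi_t$ is an $\Fcal_{t-h}$-measurable translate of the vector $\Upsilon$ of Proposition~\ref{regular} for the interval $[t-h,t]$. Hence, for all $\varphi\ge0$,
\begin{equation}\label{reg}
\E[\varphi(\xi_t)\one_{\mathcal R_t}]\le CL^{12/p}\|\varphi\|_p .
\end{equation}

For $z\in\R^6$, let $\Phi(z)$ be the value at time $\tau$ of the solution that starts from $z$ at time $t$ in the given fields. It is defined on the open set $O$ of those $z$ whose trajectory avoids the singular set of the fields, and it is independent of $\Fcal_t$. For a fixed noise path, subtracting $\sqrt{2\gamma}B$ from the velocity leaves an ordinary differential equation. Its vector field is locally Lipschitz and has divergence $-3\gamma$, because the forces depend only on the position. Thus $\Phi$ is injective with Jacobian $e^{-3\gamma(\tau-t)}$. By Jensen's inequality, the function $\varphi(z):=\E[f(\Phi(z))\one_{\{z\in O\}}]$ satisfies
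\[\|\varphi\|_p^p\le e^{3\gamma}\|f\|_p^p .\]
On $\{\tau<\zeta\}$ we have $\xi_t\in O$ and $\xi_\tau=\Phi(\xi_t)$. So \eqref{average} and \eqref{reg} give
\[\E[f(\xi_\tau)\one_{E_k}]\le C(k/\tau)^{12/p}\|f\|_p .\]
By \eqref{R}, we may first restrict $f$ to the ball of radius $R$ about $\bar\xi_\tau$. This yields
\begin{equation}\label{withk}
\E[f(\xi_\tau)\one_{E_k}]\le Ck^{18/p}\tau^{-12/p}[f]_p .
\end{equation}

Finally, choose $1<q<p$, and apply \eqref{withk} to $f^q$ with exponent $p/q$. By H\"older's inequality,
\[\E[f(\xi_\tau)\one_{\{\tau<\sigma\}}]\le C\tau^{-12/p}[f]_p\sum_{k\ge1}k^{18/p}\,\PP(B^*\ge k-1)^{1-1/q}.\]
The series converges, and Theorem~\ref{density} follows. \qed

\section{Examples}\label{examples}
We give two further settings in which the stability hypothesis of Theorem~\ref{thmG} can be checked.

\emph{Non-gradient forces.} Let $\be$ and $\bi$ be any forces satisfying Assumption~\ref{A}, with $\Lambda$ small. By Lemma~\ref{markov} and \eqref{cubes}, there is $R_1$, independent of $\Lambda$, such that $\|\Gamma(m)\|_{\Xcal}\le R_1$ whenever $\|\Kcal m\|_\infty\le1$. By \eqref{K} and \eqref{lip}, $\Gamma$ then maps $\{m\in\Xcal_+:\|m\|_{\Xcal}\le2R_1\}$ into itself, and it is an $L^1$ contraction there with constant $C\Lambda$. Its fixed point gives a $(1-C\Lambda)$-stable invariant measure, and $F^0=0$ is admissible. Theorem~\ref{thmG} is thus a counterpart of the weak interaction result of \cite{CD2} for inverse-square singularities of arbitrary direction. The Wasserstein exponent is $1/4$ as soon as $C\Lambda\le3/4$.

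\emph{A self-gravitating gas.} Let \eqref{coulomb} and \eqref{U} hold with $\chi<0$. The free energy
\[\int m\log m+\int Um+\frac{\chi}{2}\,|m|_g^2\]
is unbounded below. The $N$-particle Gibbs weight
\[\exp\Big(-\sum_iU(x_i)+\frac{|\chi|}{N}\sum_{i<j}\frac1{|x_i-x_j|}\Big)\]
is not integrable for any $N\ge2$, so there is no particle Gibbs measure to sample from. Nevertheless, \eqref{mv} has a stable invariant measure for small $|\chi|$, by the previous example. For general $\chi<0$, condition \eqref{second} says that the second variation of the free energy at $m^*$ is positive definite. By Lemma~\ref{gradient}(b) and Theorem~\ref{thmG}, each such metastable state is, with positive probability, the limit of the empirical measure of one trajectory moving under the exact Newton force of its past.

\begin{thebibliography}{99}
\small
\bibitem{ABCK} A. Alfonsi, V. Bally, L. Caramellino and A. Kohatsu-Higa. Ergodic approximation for the invariant distribution: an abstract framework for law-dependent dynamics. arXiv:2606.28067.
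\bibitem{ABRS} H. AlRachid, M. Bossy, C. Ricci and L. Szpruch. New particle representations for ergodic McKean--Vlasov SDEs. arXiv:1901.05507.
\bibitem{Ben} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.
\bibitem{BLR} M. Bena\"im, M. Ledoux and O. Raimond. Self-interacting diffusions. \emph{Probab. Theory Related Fields} 122, 2002.
\bibitem{BR} M. Bena\"im and O. Raimond. Self-interacting diffusions III: symmetric interactions. \emph{Ann. Probab.} 33, 2005.
\bibitem{CD1} W. Cao and K. Du. Empirical approximation to invariant measures of non-degenerate McKean--Vlasov dynamics. arXiv:2310.19302.
\bibitem{CD2} W. Cao and K. Du. Empirical approximation to invariant measures of mean-field Langevin dynamics. arXiv:2404.18164.
\bibitem{CP} J.-F. Chassagneux and G. Pag\`es. Computing the invariant distribution of McKean--Vlasov SDEs by ergodic simulation. arXiv:2406.13370.
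\bibitem{CMPZ} P.-E. Chaudru de Raynal, S. Menozzi, A. Pesce and X. Zhang. Heat kernel and gradient estimates for kinetic SDEs with low regularity coefficients. \emph{Bull. Sci. Math.} 183, 2023. arXiv:2203.11515.
\bibitem{DJL} K. Du, Y. Jiang and J. Li. Empirical approximation to invariant measures for McKean--Vlasov processes: mean-field interaction vs self-interaction. \emph{Bernoulli} 29, 2023.
\bibitem{DRSW} K. Du, Z. Ren, F. Suciu and S. Wang. Self-interacting approximation to McKean--Vlasov long-time limit: a Markov chain Monte Carlo method. arXiv:2311.11428.
\bibitem{FW} X. Feng and Z. Wang. Modulated Gibbs measure and mean-field limit for 3D Vlasov--Poisson--Fokker--Planck equations. arXiv:2609.08640.
\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{FP} N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16, 2010.
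\bibitem{GW} A. Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations} 253, 2012.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
\bibitem{HJ} M. Hauray and P.-E. Jabin. $N$-particles approximation of the Vlasov equations with singular potential. \emph{Arch. Ration. Mech. Anal.} 183, 2007.
\bibitem{KK} V. Kleptsyn and A. Kurtzmann. Ergodicity of self-attracting motion. \emph{Electron. J. Probab.} 17, 2012.
\bibitem{LP} D. Lazarovici and P. Pickl. A mean field limit for the Vlasov--Poisson system. \emph{Arch. Ration. Mech. Anal.} 225, 2017.
\bibitem{Pf} K. Pfaffelmoser. Global classical solutions of the Vlasov--Poisson system in three dimensions for general initial data. \emph{J. Differential Equations} 95, 1992.
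\bibitem{SWWZ} R. L. Schilling, J. Wang, B. Wu and J.-X. Zhu. Convergence rates for the $p$-Wasserstein distance of the empirical measures of an ergodic Markov process. arXiv:2512.22935.
\bibitem{UPC} Uniform-in-time propagation of chaos for the three-dimensional repulsive Vlasov--Poisson--Fokker--Planck system. Preprint, arXiv:2612.26355.
\bibitem{Wang} F.-Y. Wang. Wasserstein convergence rate for empirical measures of Markov processes. arXiv:2309.04674.
\end{thebibliography}
\end{document}
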